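\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\co}{\operatorname{co}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\bf Exact State-feedback Transitions beyond Affine Controllers\\ for Piecewise-affine Systems with Few Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Egidio, Alves Lima and Jungers gave a semi-definite program that decides whether an affine controller steers one ellipsoidal cell into another in one step, under input constraints and polytopic noise. We decide the same question over all controllers. The starting cell and the noise may be built from pieces defined by at most $k$ quadratic constraints, which covers ellipsoidal noise and cells cut by mode boundaries. The transition may last $T$ steps along a prescribed sequence of modes. For $n_u$ inputs we give a necessary and sufficient condition that can be checked exactly in time $(m\sigma)^{O(km)}$, where $m=(n_u+1)^T$ and $\sigma$ is the size of the rational data. For fixed $k$, $n_u$ and $T$, this is polynomial in the state dimension and in the numbers of noise vertices and input constraints, and it yields the optimal transition cost to any accuracy. Under the Exponential Time Hypothesis, the exponent $km$ is optimal up to a constant factor. For single-input systems in the original setting, we also characterize the existence of a controller of any form by linear matrix inequalities. An example exhibits a transition that no affine controller realizes.
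\end{abstract}

\section{Introduction}

A symbolic abstraction replaces a dynamical system by a finite graph on which a specification can be solved algorithmically~\cite{tabuada}. In the \emph{state-feedback abstractions} of Egidio, Alves Lima and Jungers~\cite{egidio}, the nodes are cells of the state space, and an edge records a local controller that sends one cell into another for every realization of the noise. Robust optimal control is then approximated by a shortest-path problem. The outcome depends on which edges are found and on how tightly they are priced.

The central result of that work, \cite[Theorem~2 and Corollary~1]{egidio}, uses linear matrix inequalities (LMIs) to find the best \emph{affine} controller between two ellipsoids. It assumes polytopic noise, a single mode on the starting cell and a single time step. Calbert, Egidio and Jungers~\cite{calbert} later optimized the shape of the starting cell and gave sufficient conditions for smooth nonlinear dynamics, again with affine controllers and polytopic noise. The definition of a state-feedback abstraction allows any controller, however, and infeasibility of these LMIs does not show that an edge is absent.

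In this paper we determine whether the edge exists. Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{th:main} gives a necessary and sufficient condition for a transition of prescribed cost under arbitrary controllers. It allows ellipsoidal noise, cut cells, and $T$ steps along a prescribed mode sequence. The condition is decidable exactly in polynomial time when the number of inputs $n_u$, the horizon $T$ and the number $k$ of quadratic constraints per piece are fixed. The state dimension is unrestricted.
\item Theorem~\ref{th:lmi} shows that, for a single input and under the hypotheses of \cite[Theorem~2]{egidio}, the existence of an arbitrary controller is still equivalent to LMIs of polynomial size.
\item Corollaries~\ref{co:cost} and~\ref{co:abs} give the optimal transition cost and all the edges available on a given family of ellipsoidal cells, under the same restrictions on the parameters. Corollary~\ref{co:aff} extends the one-step affine design to the new cells and noise sets, for fixed $k$ and any number of inputs.
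\item Theorem~\ref{th:lower} shows that the exponent $k(n_u+1)^T$ in our running time is optimal up to a constant factor under the Exponential Time Hypothesis (ETH). It also shows that the problem is co-NP-hard when $n_u$ is unrestricted, already in the setting of~\cite{egidio}.
\end{itemize}

The general algorithm relies on real algebraic computation. We have not implemented it and do not claim that it competes in practice with one semi-definite program.

Several ingredients have a long history. Reachability of target tubes under arbitrary feedback is described by the set recursion of Bertsekas and Rhodes~\cite{bertsekas}. For one initial state and polytopic noise, it is a convex program on a scenario tree~\cite{scokaert}. The difficulty here is that a whole cell of high dimension must be certified. Two-stage robust linear programs with ellipsoidal uncertainty are NP-hard in general~\cite{minoux}, and parameterized hardness of norm maximization was studied in~\cite{knauer}. Reducing convex constraints by Helly's theorem is classical~\cite{levin}. Our count of $(n_u+1)^T$ branches is analogous to the bound on the number of atoms of a complete discrete-time market~\cite{jacod}, and the controller in our hardness proof is a hedging strategy for such a market. Polynomial-time algorithms for a fixed number of quadratic constraints are due to Barvinok~\cite{barvinok} and to Grigoriev and Pasechnik~\cite{gp}; see also~\cite{bienstock}. Theorem~\ref{th:lmi} uses the exact relaxation of Burer and Anstreicher~\cite{burer} for an ellipsoid with two parallel cuts. What we add is the reduction of the transition problem to these tools, and the matching lower bound.

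\textbf{Notation:} We write $[d]=\{1,\dots,d\}$, $\co$ for the convex hull and $e_j$ for a coordinate vector. The Euclidean norm is $\|\cdot\|$, and $\|v\|_Q^2=v^\top Qv$ for $Q\succeq0$. Elements of $[d]^t$ are words of length $t$, and $\alpha\sqsupseteq\beta$ means that $\alpha$ begins with $\beta$.

\section{Problem formulation}

Along a prescribed sequence of modes, a piecewise-affine system evolves as
\begin{equation}\label{eq:sys}
x(t+1)=A_tx(t)+B_tu(t)+g_t+\omega(t),\qquad \omega(t)\in\Omega_t,\quad t=0,\dots,T-1,
\end{equation}
with $x(t)\in\R^{n_x}$, $u(t)\in\R^{n_u}$ and $n_u,T\ge1$. The initial state lies in a cell $\xi$. As in~\cite{egidio}, the input set, the final set and the stage cost are
\[
\U=\bigcap_{j=1}^{N_u}\{u:\|U_ju\|\le1\},\qquad
\B_f=\{x:\|x-c_+\|_{P_+}\le1\},\qquad
\J(x,u)=\|(x,u,1)\|_Q^2,
\]
where $P_+\succ0$ and $Q\succeq0$. The set $\U$ may be unbounded. For $0<t<T$ we may also require $x(t)\in\mathcal{X}_t$, where $\mathcal{X}_t$ is a finite intersection of possibly degenerate ellipsoids. Every polytope has this form, being an intersection of slabs. These sets can keep the trajectory in the regions of the prescribed modes and away from obstacles.

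Call a set \emph{$k$-quadratic} if it is the affine image of the solution set, in some $\R^n$, of at most $k$ equations or inequalities of degree at most two. Strict inequalities are allowed.

\begin{assumption}\label{as:sets}
For some $k\ge1$, the cell $\xi$ is a bounded finite union of $k$-quadratic sets, and $\Omega_t=\co\W_t$, where $\W_t$ is a nonempty bounded finite union of $k$-quadratic sets.
\end{assumption}

We refer to the members of these unions as \emph{pieces}. Points and ellipsoids are $1$-quadratic. A Minkowski sum of $k$ ellipsoids is $k$-quadratic, and so is an ellipsoid cut by $k-1$ half-spaces. The setting of \cite[Theorem~2]{egidio} is the special case
\begin{equation}\label{eq:orig}
T=k=1,\qquad \xi=\B_s=\{x:\|x-c\|_P\le1\},\quad P\succ0,\qquad \Omega=\co\{\omega_1,\dots,\omega_{N_\omega}\}.
\end{equation}

\begin{definition}[Transition]\label{def:tr}
A \emph{transition of cost at most $\widetilde\J\ge0$} is a family of maps $u(t)=\kappa_t(x(0),\dots,x(t))$ such that every closed-loop trajectory of~\eqref{eq:sys} starting in $\xi$ satisfies
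\begin{equation}\label{eq:spec}
u(t)\in\U\ \ (0\le t<T),\quad x(t)\in\mathcal{X}_t\ \ (0<t<T),\quad x(T)\in\B_f,\quad \sum_{t=0}^{T-1}\J(x(t),u(t))\le\widetilde\J .
\end{equation}
\end{definition}

No form or regularity is imposed on the maps $\kappa_t$. For $T=1$ the controller is memoryless, and we recover the transitions of \cite[Definition~1]{egidio}. Taking $Q=0$ removes the cost constraint.

Let $x=x(0)$, $\bu=(u(0),\dots,u(T-1))$ and $\bw=(\omega(0),\dots,\omega(T-1))$. After eliminating the later states, \eqref{eq:spec} becomes a finite list of constraints
\begin{equation}\label{eq:con}
\|G_i\bu+b_i(x,\bw)\|_{Q_i}^2\le\varrho_i,\qquad i\in\I,
\end{equation}
with $G_i=[G_{i,0}\ \cdots\ G_{i,T-1}]$, $b_i$ affine, $Q_i\succeq0$ and $\varrho_i\ge0$. Past disturbances can be recovered from past states and inputs. A controller therefore amounts to choosing, for each $x\in\xi$, a \emph{policy}: a rule giving $u(t)$ as a function of $\omega(0),\dots,\omega(t-1)$.

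In statements on running time, all data are rational and are listed for every $t$. Their total bit size is $\sigma$, and time is counted in bit operations. The data of~\eqref{eq:con} can be computed in time polynomial in $\sigma$.

\section{State-feedback transitions and finite trees}

Throughout the paper,
\[
d=n_u+1,\qquad m=d^{\,T}.
\]
In this section the initial state $x$ is fixed. We show that if no policy works from $x$, then $m$ disturbance sequences, each checked against a single constraint, already prove it.

\begin{definition}[Test tree]
For $0\le t\le T$, a \emph{test tree at time $t$} is a complete $d$-ary tree of depth $T-t$. Each node at depth $s\ge1$ carries a disturbance in $\Omega_{t+s-1}$, and each leaf carries an index in $\I$.

A history $h=(u(0),\omega(0),\dots,u(t-1),\omega(t-1))$ \emph{passes} the tree if inputs can be assigned to the non-leaf nodes with the following property. For each leaf, the constraint~\eqref{eq:con} with the index of that leaf holds for the sequence formed by $h$ followed by the inputs and disturbances on its branch.
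\end{definition}

Siblings may carry the same disturbance. At time $0$ the history is empty, and we say that $x$ passes the tree.

\begin{lemma}\label{le:helly}
Suppose that $x$ passes every test tree at time $0$. For any nonempty finite sets $S_t\subseteq\Omega_t$, some policy satisfies all of~\eqref{eq:con} for every $\bw\in S_0\times\dots\times S_{T-1}$.
\end{lemma}
\begin{proof}
Consider only disturbances in the sets $S_t$, so that there are finitely many test trees. We prove the following claim by downward induction on $t$: a history that passes every test tree at time $t$ can be continued by a policy that satisfies all constraints. A test tree at time $T$ is a single index, so the claim holds for $t=T$.

Let $t<T$ and let $h$ pass every test tree at time $t$. For $\omega\in S_t$ and a test tree $\tau$ at time $t+1$, put
\[
C(\omega,\tau)=\{u\in\R^{n_u}:(h,u,\omega)\text{ passes }\tau\}.
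\]
This set is a projection of a convex set, hence convex. Any $d$ pairs $(\omega,\tau)$, distinct or not, can be attached to a common root to form a test tree at time $t$. Since $h$ passes that tree, the corresponding $d$ sets have a common point. By Helly's theorem, some $u$ lies in all the sets $C(\omega,\tau)$. Choose $u(t)=u$ and apply the induction hypothesis to $(h,u,\omega)$ for each $\omega\in S_t$.
\end{proof}

The next lemma passes to infinite disturbance sets. Some care is needed because $\U$ may be unbounded.

\begin{lemma}\label{le:compact}
Under Assumption~\ref{as:sets} there is $R<\infty$ with the following property. If $x\in\xi$ passes every test tree at time $0$, then some policy satisfies all of~\eqref{eq:con} and $\|\bu\|\le R$ for every $\bw\in\Omega_0\times\dots\times\Omega_{T-1}$.
\end{lemma}
\begin{proof}
Let $\Nc=\bigcap_{i\in\I}\ker(Q_iG_i)$. Adding an element of $\Nc$ to $\bu$ does not affect~\eqref{eq:con}. Let $\Nc_t\subseteq\R^{n_u}$ be the space of $t$-th blocks of those elements of $\Nc$ whose earlier blocks vanish. Choose a linear map $\Lambda_t:\Nc_t\to\Nc$ such that $\Lambda_tv$ has $t$-th block $v$ and vanishing earlier blocks.

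Take a policy given by Lemma~\ref{le:helly}. For $t=0,\dots,T-1$ in turn, subtract $\Lambda_tv$ from $\bu$, where $v$ is the orthogonal projection of the current $u(t)$ onto $\Nc_t$. This changes only the inputs from time $t$ on, by amounts that depend on $\omega(0),\dots,\omega(t-1)$. The result is thus a policy that satisfies the same constraints and takes values in $\prod_t\Nc_t^\perp$.

This product meets $\Nc$ only at the origin, because the first nonzero block of an element of $\Nc$ lies in the corresponding $\Nc_t$. Hence $\bu\mapsto(Q_i^{1/2}G_i\bu)_{i\in\I}$ is injective on the product. As $\xi$ and the sets $\Omega_t$ are bounded, \eqref{eq:con} implies $\|\bu\|\le R$, with $R$ independent of $x$ and of the sets $S_t$.

Now regard policies with all inputs of norm at most $R$ as points of a product of closed balls, one for each finite sequence of past disturbances. The product is compact by Tychonoff's theorem. For each $\bw$, the conditions~\eqref{eq:con} and $\|\bu\|\le R$ define a closed subset. Finitely many sequences $\bw$ always lie in a product of finite sets $S_t$, so these subsets have the finite intersection property. Any point of their intersection is the required policy.
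\end{proof}

\section{Building symbolic abstractions with arbitrary feedback controllers}

\subsection{Transition design}

The following result plays the role that the S-procedure has in the affine design.

\begin{lemma}[Grigoriev and Pasechnik~\cite{gp}]\label{le:gp}
Consider $s\ge1$ equations or inequalities, strict or not, of degree at most two in $N\ge1$ real variables, with rational coefficients of total bit size $L$. Their solvability can be decided in time $(N+s)^{O(s)}L^{O(1)}$.
\end{lemma}

Indeed, let $q:\R^N\to\R^s$ be a quadratic map and $p$ a polynomial of degree $e$, both with integer coefficients. By \cite[Theorem~1.2 and Corollary~1.6]{gp}, whether $p\circ q$ has a real zero can be decided with $(eN)^{O(s)}$ arithmetic operations, on integers whose bit size is $(eN)^{O(s)}$ times that of the data. To obtain the lemma, replace each $q_j\ge0$ by $q_j-y^2=0$, replace each $q_j>0$ by $q_j-y^2=0$ and $yy'-1=0$, and let $p$ be the sum of squares.

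The transition problem has alternating quantifiers and many constraints, so Lemma~\ref{le:gp} does not apply to it directly. We apply it to the following certificates.

\begin{definition}[Refutation]
A \emph{refutation} consists of a state $x\in\xi$, a disturbance $\omega_\beta\in\W_{t-1}$ for each $\beta\in[d]^t$ with $1\le t\le T$, and an index $i(\alpha)\in\I$ and a vector $\zeta_\alpha$ for each $\alpha\in[d]^T$, such that
\begin{align}
\sum_{\alpha\sqsupseteq\beta}G_{i(\alpha),t}^\top\,Q_{i(\alpha)}\zeta_\alpha&=0
\qquad\text{for all }\beta\in[d]^t,\ 0\le t<T,\label{eq:ref1}\\
\sum_{\alpha}\zeta_\alpha^\top Q_{i(\alpha)}\,b_{i(\alpha)}(x,\bw_\alpha)&>\sum_\alpha\sqrt{\varrho_{i(\alpha)}}\;\|\zeta_\alpha\|_{Q_{i(\alpha)}}.\label{eq:ref2}
\end{align}
Here $\bw_\alpha$ lists the disturbances $\omega_\beta$ over the nonempty prefixes $\beta$ of $\alpha$.
\end{definition}

\begin{theorem}\label{th:main}
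Under Assumption~\ref{as:sets}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] A transition of cost at most $\widetilde\J$ exists.
\item[(ii)] Such a transition exists when the disturbances are restricted to $\omega(t)\in\W_t$.
\item[(iii)] There is no refutation.
\end{enumerate}
For rational data, they can be decided exactly in time $(m\sigma)^{O(km)}$, where $m=(n_u+1)^T$. In the setting~\eqref{eq:orig}, the time is $\sigma^{O(n_u)}$.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii).

Assume (ii) and suppose that a refutation exists. Let $\bu_\alpha$ be the inputs produced from $x$ by the disturbances $\bw_\alpha$. The input at time $t$ depends only on the first $t$ letters of $\alpha$, so~\eqref{eq:ref1} gives $\sum_\alpha\zeta_\alpha^\top Q_{i(\alpha)}G_{i(\alpha)}\bu_\alpha=0$. The left side of~\eqref{eq:ref2} therefore equals
\[
\sum_\alpha\zeta_\alpha^\top Q_{i(\alpha)}\big(G_{i(\alpha)}\bu_\alpha+b_{i(\alpha)}(x,\bw_\alpha)\big).
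\]
By~\eqref{eq:con} and the Cauchy--Schwarz inequality, this is at most the right side of~\eqref{eq:ref2}. The contradiction proves (iii).

Suppose next that (i) fails. By Lemma~\ref{le:compact}, some $x\in\xi$ fails a test tree at time $0$. Name its nodes by words, and let $\omega_\beta$ and $i(\alpha)$ be its labels. Given inputs at the non-leaf nodes, write $\bu_\alpha$ for those on the branch $\alpha$. As the inputs vary, the vector
\[
\Big(Q_{i(\alpha)}^{1/2}\big(G_{i(\alpha)}\bu_\alpha+b_{i(\alpha)}(x,\bw_\alpha)\big)\Big)_{\alpha\in[d]^T}
\]
ranges over an affine subspace. This subspace misses the compact product of the centered balls of radii $\sqrt{\varrho_{i(\alpha)}}$. Strict separation gives vectors $y_\alpha$ such that, for all inputs,
\[
\sum_\alpha y_\alpha^\top Q_{i(\alpha)}^{1/2}\big(G_{i(\alpha)}\bu_\alpha+b_{i(\alpha)}(x,\bw_\alpha)\big)>\sum_\alpha\sqrt{\varrho_{i(\alpha)}}\,\|y_\alpha\|.
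\]
Projecting $y_\alpha$ onto the range of $Q_{i(\alpha)}$ preserves this inequality, so we may write $y_\alpha=Q_{i(\alpha)}^{1/2}\zeta_\alpha$. The left side is affine in the inputs and bounded below. Hence the coefficient of every input vanishes, which is~\eqref{eq:ref1}, and what remains is~\eqref{eq:ref2}.

So far $\omega_\beta$ lies only in $\co\W_{t-1}$. It does not occur in~\eqref{eq:ref1}, and the left side of~\eqref{eq:ref2} is affine in it. We can therefore move these disturbances, one at a time, to points of $\W_{t-1}$ without decreasing that side. This gives a refutation, so (iii) implies (i).

It remains to bound the time needed to search for a refutation. Enumerate the indices $i(\alpha)$, the piece of $\xi$ containing $x$, and the piece containing each $\omega_\beta$. Since $d\ge2$, there are at most $2m$ nonempty words of length at most $T$. The number of cases is thus $\sigma^{O(m)}$.

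In each case, \eqref{eq:ref1} is a homogeneous linear system with rational coefficients. We eliminate it by writing $(\zeta_\alpha)_\alpha$ in a rational basis of its solution space. Substitute for $x$ and each $\omega_\beta$ the affine parametrization of its piece, and introduce scalars $r_\alpha$. A refutation exists in this case exactly when the following system is solvable:
\begin{itemize}
\item the at most $k(2m+1)$ constraints that define the chosen pieces;
\item the $2m$ constraints $r_\alpha\ge0$ and $r_\alpha^2=\varrho_{i(\alpha)}\zeta_\alpha^\top Q_{i(\alpha)}\zeta_\alpha$;
\item the inequality~\eqref{eq:ref2}, with its right side replaced by $\sum_\alpha r_\alpha$.
\end{itemize}
These are $O(km)$ constraints of degree at most two. Their number of variables and their bit size are polynomial in $m\sigma$. Lemma~\ref{le:gp} gives the bound $(m\sigma)^{O(km)}$. In the setting~\eqref{eq:orig}, we have $k=1$ and $m=n_u+1\le\sigma$.
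\end{proof}

For $T=1$, a controller realizing the transition is obtained by taking $\kappa(x)$ to be the point of least norm in the closed convex set
\[
\{u\in\U:\ \J(x,u)\le\widetilde\J,\ \ Ax+Bu+g+\omega\in\B_f\ \text{ for all }\omega\in\W\}.
\]
For polytopic noise, this is a convex quadratically constrained program in $n_u$ variables. For ellipsoidal pieces, the S-procedure turns it into a semi-definite program.

With a single input, the real algebraic algorithm can be replaced by LMIs. We use the following known result.

\begin{lemma}[Burer and Anstreicher~\cite{burer}]\label{le:ba}
Let $\mathcal{E}=\{q\ge0\}$ be an ellipsoid, with $q$ a strictly concave quadratic function. Let $l$ be an affine function such that the hyperplanes $l=0$ and $l=1$ both meet the interior of $\mathcal{E}$. Every quadratic function that is nonnegative on $\mathcal{E}\cap\{0\le l\le1\}$ has the form
\[
p+\beta q+\gamma\,l(1-l)+l\,s_1+(1-l)\,s_0,
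\]
where $p$ is a globally nonnegative quadratic function, $\beta,\gamma\ge0$, and $s_0,s_1$ are affine and nonnegative on $\mathcal{E}$.
\end{lemma}

This is the dual form of the statement in~\cite{burer} that the semi-definite relaxation, strengthened by these products of constraints, is exact for two parallel cuts. The dual optimum is attained, since the moments of the uniform distribution on the set are strictly feasible for the relaxation.

Consider the setting~\eqref{eq:orig} with $n_u=1$ and $B\ne0$. Then $\U=[-\bar u,\bar u]$ or $\U=\R$. Put
\[
p_i(x)=Ax+g+\omega_i-c_+,\qquad b=B^\top P_+B,\qquad S=P_+-b^{-1}P_+BB^\top P_+\succeq0.
\]
Let $\mathcal{F}$ be the following family of quadratic functions of $(x,\lambda)\in\R^{n_x}\times\R$:
\begin{align*}
f_{ij}&=1-\|p_j(x)+\lambda(\omega_i-\omega_j)\|_S^2-\lambda(1-\lambda)\|\omega_i-\omega_j\|_{P_+}^2,&&1\le i\le j\le N_\omega,\\
f_i^\pm&=1-\|p_i(x)\|_S^2+\lambda^2-2\lambda\,b^{-1/2}\big(\pm B^\top P_+p_i(x)-b\bar u\big),&&1\le i\le N_\omega.
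\end{align*}
The functions $f_i^\pm$ are omitted if $\U=\R$.

\begin{theorem}\label{th:lmi}
In the setting~\eqref{eq:orig} with $n_u=1$, $B\neq0$ and no cost constraint, a transition exists if and only if the following holds. For each $f\in\mathcal{F}$ there are $\beta,\gamma\ge0$, scalars $\eta_0,\eta_1$ and vectors $h_0,h_1$, with $\|h_j\|_{P^{-1}}\le\eta_j$ for $j=0,1$, such that
\begin{equation}\label{eq:lmi}
f-\beta\big(1-\|x-c\|_P^2\big)-\gamma\lambda(1-\lambda)-\lambda\big(\eta_1+h_1^\top(x-c)\big)-(1-\lambda)\big(\eta_0+h_0^\top(x-c)\big)
\end{equation}
has a positive semi-definite matrix as a quadratic form in $(x,\lambda,1)$. For each $f$, this is an LMI of order $n_x+2$ together with two second-order cone constraints.
\end{theorem}
\begin{proof}
Fix $x$. The sets $C_i=\{u:\|p_i+Bu\|_{P_+}^2\le1\}$ and $\U$ are intervals, possibly empty. They have a common point if and only if every two of them do.

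Completing the square gives
\[
\|p+Bu\|_{P_+}^2=\|p\|_S^2+b^{-1}(bu+B^\top P_+p)^2 .
\]
We also have
\[
\lambda\|p_i+Bu\|_{P_+}^2+(1-\lambda)\|p_j+Bu\|_{P_+}^2
=\|p_j+\lambda(\omega_i-\omega_j)+Bu\|_{P_+}^2+\lambda(1-\lambda)\|\omega_i-\omega_j\|_{P_+}^2 .
\]
The minimum of this expression over $u$ is $1-f_{ij}(x,\lambda)$. By the minimax theorem and coercivity in $u$, the set $C_i\cap C_j$ is nonempty if and only if $f_{ij}(x,\lambda)\ge0$ for all $\lambda\in[0,1]$.

If $\U$ is bounded, let $\nu=b^{-1/2}(|B^\top P_+p_i|-b\bar u)$. Then $C_i\cap\U\ne\emptyset$ if and only if $\|p_i\|_S^2+\max(\nu,0)^2\le1$. The maximum of $2\lambda\nu-\lambda^2$ over $[0,1]$ equals $\max(\nu,0)^2$ when $\nu\le1$, and both quantities exceed $1$ when $\nu>1$. Hence $C_i\cap\U\ne\emptyset$ if and only if $f_i^+(x,\cdot)$ and $f_i^-(x,\cdot)$ are nonnegative on $[0,1]$.

A transition therefore exists exactly when every $f\in\mathcal{F}$ is nonnegative on $\B_s\times[0,1]$. The stated conditions imply this, since all terms subtracted in~\eqref{eq:lmi} are nonnegative there.

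Conversely, let $f\ge0$ on $\B_s\times[0,1]$. For $0<\varepsilon\le1$, apply Lemma~\ref{le:ba} with $l=\lambda$ and
\[
q_\varepsilon=1-\|x-c\|_P^2-\varepsilon(\lambda-\tfrac12)^2.
\]
The five resulting terms add up to $f$ and are nonnegative on a neighborhood of $(c,\tfrac12)$ that does not depend on $\varepsilon$. Their coefficients are therefore bounded, and $p,\beta,\gamma,s_0,s_1$ converge along some sequence $\varepsilon\to0$. The limits of $s_0$ and $s_1$ are affine and nonnegative on $\B_s\times\R$, so they do not depend on $\lambda$. They thus have the form $\eta_j+h_j^\top(x-c)$ with $\|h_j\|_{P^{-1}}\le\eta_j$. The limit of $p$ is globally nonnegative and equals~\eqref{eq:lmi}.
\end{proof}

\subsection{Optimal cost}

The cost computed in \cite[Corollary~1]{egidio} is optimal among affine controllers. Theorem~\ref{th:main} gives the optimum among all controllers.

\begin{corollary}\label{co:cost}
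Let Assumption~\ref{as:sets} hold, and suppose that a transition exists when the cost constraint is dropped. Then there is a least $\J^*<\infty$ for which a transition of cost at most $\J^*$ exists. For rational data and $0<\varepsilon<1$, a rational number in $[\J^*,\J^*+\varepsilon]$ can be computed in time $(m\sigma)^{O(km)}\big(\log((3+\J^*)/\varepsilon)\big)^{O(1)}$.
\end{corollary}
\begin{proof}
Without the cost constraint, every $x\in\xi$ passes every test tree, as we may run the given controller along its branches. Lemma~\ref{le:compact} then gives a controller with uniformly bounded inputs, whose cost is finite. Since~\eqref{eq:ref2} is strict and continuous in $\widetilde\J$, the values $\widetilde\J$ that admit a refutation form a relatively open subset of $[0,\infty)$. Its complement is therefore a closed interval $[\J^*,\infty)$.

Doubling and bisection locate $\J^*$ with $O(\log((3+\J^*)/\varepsilon))$ tests, at values of $\widetilde\J$ with that many bits. The time in Lemma~\ref{le:gp} depends on the bit size with an absolute exponent, which gives the stated bound.
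\end{proof}

For one-step transitions, a cell may meet several modes. Consider the piecewise-affine system
\[
x(t+1)=A_{\psi}x(t)+B_{\psi}u(t)+g_{\psi}+\omega(t),\qquad \omega(t)\in\Omega_{\psi},\qquad \psi=\psi(x(t)),
\]
where $\psi(x)$ is the index of the part of the state space that contains $x$.

\begin{corollary}\label{co:abs}
Fix $k$ and $n_u$, and let finitely many ellipsoidal cells be given, with all data rational. Suppose that each intersection of a cell with a part, and each noise set, is given as in Assumption~\ref{as:sets}. Then all pairs of cells joined by a one-step transition can be listed in polynomial time. Their optimal costs can be approximated as in Corollary~\ref{co:cost}.
\end{corollary}
\begin{proof}
A controller can be chosen independently on the intersections of the starting cell with the different parts. Apply Theorem~\ref{th:main} and Corollary~\ref{co:cost} to each intersection. The transition exists if all these tests succeed, and its optimal cost is the largest of the costs obtained.
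\end{proof}

The hypothesis on the intersections holds, for instance, when each part is defined by at most $k-1$ linear inequalities. The resulting graph contains the graph of every state-feedback abstraction on the same cells, and each optimal cost is the smallest valid weight for its edge.

If an affine law $\kappa(x)=K(x-c)+\ell$ is wanted, the restriction on $n_u$ can be dropped. This follows directly from Lemma~\ref{le:gp} and the ellipsoid method. For $T=1$ and $\xi\neq\emptyset$, define
\[
V(K,\ell)=\sup\big\{\|G_i\kappa(x)+b_i(x,\omega)\|_{Q_i}^2-\varrho_i:\ i\in\I,\ x\in\xi,\ \omega\in\W\big\}.
\]
By convexity in $\omega$, the law $\kappa$ is a transition of cost at most $\widetilde\J$ if and only if $V(K,\ell)\le0$.

\begin{corollary}\label{co:aff}
Let $T=1$, let Assumption~\ref{as:sets} hold with fixed $k$, and let the data be rational. For rational $(K,\ell)$, the inequality $V(K,\ell)\le0$ is decidable in polynomial time. Suppose further that $\xi$ and $\W$ lie in the centered ball of a given integer radius $R$, and let $0<\varepsilon<1$. In time polynomial in $\sigma$, $\log R$ and $\log(1/\varepsilon)$, one can compute a rational pair $(K,\ell)$ with
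\[
V(K,\ell)\le\varepsilon+\min_{\|(K',\ell')\|\le R}V(K',\ell').
\]
\end{corollary}
\begin{proof}
Fix an index $i$ and pieces of $\xi$ and $\W$. For rational $(K,\ell)$ and $\theta$, the existence of a value above $\theta$ in the definition of $V$ is a system of at most $2k+1$ quadratic constraints. Lemma~\ref{le:gp} thus decides $V(K,\ell)>\theta$ in polynomial time. The bound $R$ provides an initial interval, so bisection evaluates the convex function $V$ to any accuracy.

A convex function with such an evaluation oracle can be weakly minimized over a ball in oracle-polynomial time~\cite[Theorem~4.3.13]{gls}. That is, one finds a point whose value is at most $\varepsilon$ above the minimum over the ball shrunk by $\varepsilon$. Apply this to the ball of radius $R+1$.
\end{proof}

\subsection{Optimality of the exponent}

We reduce from \emph{Multicolored Clique}. An instance is a simple graph whose vertices are partitioned into $q$ nonempty classes, and the question is whether some clique has one vertex in each class. The problem is NP-hard. Unless ETH fails, it cannot be solved on $N$-vertex graphs in time $f(q)N^{o(q)}$ for any computable $f$; see~\cite{chen} and \cite[Section~14.4]{cygan}.

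\begin{theorem}\label{th:lower}
Fix any two of the positive integers $k$, $n_u$ and $T$, and let the third vary. Unless ETH fails, no algorithm decides the existence of a transition under Assumption~\ref{as:sets} in time
\[
f(k,n_u,T)\,\sigma^{o(k(n_u+1)^T)}
\]
with $f$ computable. This holds without a cost constraint and without intermediate state constraints. In the setting~\eqref{eq:orig}, the problem is co-NP-hard and, unless ETH fails, has no algorithm of time $f(n_u)\sigma^{o(n_u)}$.
\end{theorem}
\begin{proof}
Let $r\ge1$ and consider an instance with $q=rm$ classes $V_{\alpha,i}$, where $\alpha\in[d]^T$ and $i\in[r]$. We construct a system that has a transition exactly when there is no multicolored clique.

\emph{Vectors and constants.} Let $\Delta$ be the number of vertices. To each vertex $v$ assign the incidence vector of its edges, padded with coordinates used by no other vertex so that it has exactly $\Delta$ ones. Call this vector $a_v\in\{0,1\}^n$. For $v\ne v'$, the product $a_v^\top a_{v'}$ is $1$ if the vertices are adjacent and $0$ otherwise.

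Write $V_\alpha=V_{\alpha,1}\times\dots\times V_{\alpha,r}$, and $a(\bv)=\sum_ia_{v_i}$ for $\bv\in V_\alpha$. Put
\[
D=r\Delta+r(r-1),\qquad \Gamma=q\Delta+q(q-1),\qquad \delta=\frac{1}{m\Gamma(1+TdD)}.
\]
Then $\|a(\bv)\|^2\le D$, with equality when $\bv$ is a clique. For any selection $\bv_\alpha\in V_\alpha$, the number $\|\sum_\alpha a(\bv_\alpha)\|^2$ equals $\Gamma$ if the $q$ selected vertices form a clique, and is at most $\Gamma-2$ otherwise. Choose a rational $\rho$ with $O(\log\Gamma)$ bits such that $\sqrt{\Gamma-1}\le\rho<\sqrt\Gamma$.

\emph{The system.} The state is $(z,y_1,\dots,y_T)\in\R^n\times(\R^d)^T$. The sets $\xi$ and $\U$ are unit balls, and
\[
\B_f=\{x:\|x\|^2\le D+4T+2\delta\rho/m\}.
\]
Let $A_0(z,y)=(\delta z,0)$, let $A_t=I$ for $t\ge1$, and let $g_t=0$. For $1\le t\le T$, the input $u=u(t-1)$ adds the vector $p_t=(u,-\sum_ju_j)\in\R^d$ to the block $y_t$. The entries $p_t[j]$ of this vector sum to zero.

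For $t<T$, the set $\W_{t-1}$ consists of the $d$ vectors equal to $-e_j$ in the block $y_t$ and zero elsewhere. We denote by $j_t$ the index that occurs. The last set $\W_{T-1}$ consists of the vectors
\[
\omega(\alpha,\bv)=\big(a(\bv),-e_{\alpha_1},\dots,-e_{\alpha_{T-1}},-2e_{\alpha_T}\big),\qquad \alpha\in[d]^T,\ \bv\in V_\alpha,
\]
and we set $j_T=\alpha_T$. By Theorem~\ref{th:main}(ii), it suffices to consider disturbances in these finite sets.

From now on, $z$ is the first block of $x(0)$. If $\mu$ is the number of indices $t$ with $j_t\ne\alpha_t$, then
\begin{equation}\label{eq:final}
\|x(T)\|^2=\|a(\bv)\|^2+4T-2\mu+2\delta\,a(\bv)^\top z-2\sum_{t=1}^T\big(p_t[j_t]+p_t[\alpha_t]\big)+\delta^2\|z\|^2+\sum_{t=1}^T\|p_t\|^2 .
\end{equation}

\emph{A clique excludes a transition.} Let $(\bv_\alpha)_\alpha$ be a multicolored clique. Start at $(z,0)$ with $z=\Gamma^{-1/2}\sum_\alpha a(\bv_\alpha)$, which is a unit vector. Draw $\alpha$ uniformly from $[d]^T$, take $j_t=\alpha_t$, and finish with $\omega(\alpha,\bv_\alpha)$. Under any controller, $p_t$ depends only on $\alpha_1,\dots,\alpha_{t-1}$, so $p_t[\alpha_t]$ has mean zero. By~\eqref{eq:final}, the mean of $\|x(T)\|^2$ is at least $D+4T+2\delta\sqrt\Gamma/m$. Since $\rho<\sqrt\Gamma$, some trajectory ends outside $\B_f$.

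\emph{Without a clique, a transition exists.} Given $\|z\|\le1$, put $M_\alpha=\max_{\bv\in V_\alpha}a(\bv)^\top z$. For a shorter word $\beta$, let $M_\beta$ be the average of $M_\alpha$ over $\alpha\sqsupseteq\beta$. Then $|M_\beta|\le\sqrt D$ for all words, and $M_\emptyset\le\sqrt{\Gamma-2}/m$. After observing $\beta=(j_1,\dots,j_{t-1})$, choose
\[
p_t[j]=\tfrac{\delta}{2}\,(M_{\beta j}-M_\beta),\qquad j\in[d].
\]
These entries sum to zero and are at most $\delta\sqrt D$ in absolute value. The input is admissible because $dD\delta^2\le1$. The last two terms of~\eqref{eq:final} add up to at most $\delta^2(1+TdD)=\delta/(m\Gamma)$.

If $\mu=0$, the first sum in~\eqref{eq:final} telescopes and contributes $-2\delta(M_\alpha-M_\emptyset)$. As $a(\bv)^\top z\le M_\alpha$, we get
\[
\|x(T)\|^2\le D+4T+\frac{2\delta}{m}\Big(\sqrt{\Gamma-2}+\frac1{2\Gamma}\Big)\le D+4T+\frac{2\delta\rho}{m},
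\]
where we used $\sqrt{\Gamma-1}-\sqrt{\Gamma-2}\ge1/(2\Gamma)$. If $\mu\ge1$, then
\[
\|x(T)\|^2\le D+4T-2+(2+4T)\delta\sqrt D+\frac{\delta}{m\Gamma}<D+4T,
\]
because $m\Gamma\ge8$ and $d\ge2$ give $\delta\le1/(16TD)$. In both cases $x(T)\in\B_f$.

\emph{Describing the noise.} If $r=1$, list the points of each $\W_t$ as its pieces, so that $k=1$. For general $r$, we describe $\W_{T-1}$ as a single $5r$-quadratic set. Give the vertices distinct numbers $\theta_v\in[\Delta]$. For each $i\in[r]$, take variables $s_i$ and $w_v$, $v\in\bigcup_\alpha V_{\alpha,i}$, subject to
\[
\sum_vw_v=1,\qquad\sum_vw_v^2=1,\qquad\sum_v\theta_vw_v^2=s_i,\qquad\sum_v\theta_v^2w_v^2=s_i^2 .
\]
The last three equations give $\sum_v(\theta_v-s_i)^2w_v^2=0$. The solutions $w$ are therefore exactly the coordinate vectors, and each $i$ selects one vertex. Number the words in $[d]^T$. The number of the word $\alpha$ whose class contains the selected vertex is linear in $w$, so $r-1$ linear equations force all $r$ selections to have the same $\alpha$. The vector $\omega(\alpha,\bv)$ is then a linear function of the variables. In both cases the instance is constructed in time polynomial in the size of the graph.

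\emph{Conclusion.} Take any instance with $q_0\ge2$ classes. If $n_u$ varies, let $r=1$ and $d=\lceil q_0^{1/T}\rceil$. If $T$ varies, let $r=1$ and $T=\lceil\log_dq_0\rceil$. If $k$ varies, let $r=\lceil q_0/m\rceil$ and $k=5r$. In each case $rm\ge q_0$ and $km=O(q_0)$, with a constant that depends on the two fixed parameters. Add singleton classes adjacent to all other vertices until there are $rm$ classes. An algorithm as in the statement would now solve Multicolored Clique in time $f'(q_0)N^{o(q_0)}$ with $f'$ computable, contrary to ETH.

For $T=r=1$, the construction is a polynomial reduction whose instances have the form~\eqref{eq:orig}. This proves the last assertion.
\end{proof}

\section{An example}

The following single-input system shows that Theorems~\ref{th:main} and~\ref{th:lmi} detect transitions that the affine design misses. Let $T=1$, $g=0$, $\U=[-1,1]$ and
\[
A=\begin{bmatrix}1&0&0\\0&1&0\\0&0&0\end{bmatrix},\qquad
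B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad
\Omega=\co\{(\pm1,0,-1),\,(0,\pm1,1)\}.
\]
Let $\B_s$ be the unit ball and $\B_f=\{x:\|x\|^2\le9/2\}$. The largest squared norm of a successor is
\[
H(x,u)=2+x_1^2+x_2^2+u^2+2\max\{|x_1|-u,\ |x_2|+u\}.
\]

Take $\kappa(x)=(|x_1|-|x_2|)/2$ and write $s=|x_1|+|x_2|$. On $\B_s$ we have $s\le\sqrt2$, $|\kappa(x)|\le1/2$ and $\kappa(x)^2\le(2-s^2)/4$. Hence
\[
H(x,\kappa(x))\le3+\frac{2-s^2}{4}+s\le3+\sqrt2<\frac92,
\]
so the transition exists.

On the other hand, $H(\pm e_1,u)\ge5-2u$ and $H(\pm e_2,u)\ge5+2u$. An affine law satisfies $\kappa(e_1)+\kappa(-e_1)=\kappa(e_2)+\kappa(-e_2)$, so the average of $H(x,\kappa(x))$ over these four states is at least $5$. No affine controller realizes the transition, and the LMIs of \cite[Theorem~2]{egidio} are infeasible.

\section{Conclusions and Future Work}

We characterized state-feedback transitions without a controller template, for cells and noise sets built from $k$-quadratic pieces and for $T$ steps along prescribed modes. When $k$, $n_u$ and $T$ are fixed, existence is decidable exactly in polynomial time in any state dimension, and the optimal cost follows by bisection. Under ETH, the exponent $k(n_u+1)^T$ can be improved by at most a constant factor. For one input, one step, an ellipsoidal cell and polytopic noise, LMIs suffice to decide existence.

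Two questions remain open here. The first is to find a numerical method for several inputs that is efficient in practice. The second is to let the controller choose the modes of a multi-step transition. In that case the sets in the proof of Lemma~\ref{le:helly} need not be convex.

\end{document}
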